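\documentclass{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gph}{\operatorname{Gph}}

\title{A Short Existence Proof for Maximal Monotone Inclusions with Memory,
One-Sided Lipschitz Perturbations and Nonlocal Initial Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the existence theorem of Jourani and Torres-Valdebenito for differential inclusions with a time-dependent maximal monotone operator, a one-sided Lipschitz set-valued perturbation, a Volterra term and a nonlocal initial condition. An explicit scheme that averages resolvents produces an approximate solution in finitely many steps. One sequence of such approximations then converges directly to a solution of the nonlocal problem. The proof uses no Zorn argument, no fixed point theorem and no previous existence theorem for differential equations or inclusions. A variant covers arbitrary autonomous operators.
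\vskip 0.2cm
\noindent\textbf{Keywords:} Evolution inclusion, Resolvent, One-sided Lipschitz map, Volterra term, Nonlocal condition.

\noindent\textbf{2020 Mathematics Subject Classification:} 34G25, 47J35, 47H05, 34B10.
\end{abstract}

\section{Introduction}

Inclusions $\dot x\in-Ax$ governed by a maximal monotone operator describe gradient flows of convex energies, nonlinear diffusion and motion under unilateral constraints \cite{Brezis}. Moving constraints lead to Moreau's sweeping process \cite{Moreau} and, more generally, to the time-dependent operators $A(t)$ of Vladimirov \cite{Vladimirov} and of Kunze and Monteiro Marques \cite{KMM}; see also \cite{CIT,Tolstonogov}. If one adds a set-valued term for uncertainty and an integral term for memory, and lets the initial state depend on the whole trajectory, one arrives at
\begin{equation}\label{P}
\begin{cases}
\displaystyle \dot x(t)\in-A(t)x(t)+F(t,x(t))+\int_0^t g(t,s,x(s))\,ds\quad\text{a.e. }t\in[0,T],\\
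x(0)=h(x(\cdot))\in\overline{D(A(0))}.
\end{cases}
\end{equation}

In infinite dimension, continuity of $F$ does not guarantee a solution. One remedy is compactness, used for Volterra sweeping processes in \cite{JNV1,JNV2}. Another is Donchev's one-sided Lipschitz (OSL) condition, see \cite{DF}. For autonomous operators without memory, conditions of this type give a Filippov--Pli\'s lemma \cite{DDK} and existence for nonlocal problems \cite{BCDL}.

Jourani and Torres-Valdebenito \cite[Theorem 4]{JT} obtained existence for the full problem \eqref{P} under the OSL condition, without compactness. Their proof, the only one known to us, has five layers. The problem $\dot x\in-A(t)x+f(t)$ is solved by extending \cite{KMM} to an integrable growth coefficient. The memory term is added by a fixed point theorem for history-dependent operators. Approximate solutions are continued up to time $T$ by Zorn's lemma, in two separate constructions. A Filippov--Pli\'s lemma is derived from an enhanced Gr\"onwall inequality. Finally, Nadler's theorem is applied to the solution sets of the Cauchy problem.

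The purpose of this paper is to replace these layers by one construction and one passage to the limit. Two observations make this possible.
\begin{itemize}
\item An approximate solution $x$ need not solve an evolution problem for $A$. It is enough that $A$, $F$ and $g$ be evaluated at a common point $z(t)$ close to $x(t)$. On each cell of a partition fixed in advance we take for $z(t)$ a resolvent of $A(t)$, applied to the last node of $x$. The resolvent parameter is chosen so that the next node is an \emph{average} of $z$, up to a small error. Convexity then keeps $x$ close to the moving domain.
\item The Cauchy problem need not be solved first. Each approximation $x_{n+1}$ starts at $h(x_n)$ and has a smaller step than $x_n$. The discretization error and the error in the nonlocal condition then vanish together.
\end{itemize}
The outside tools are elementary properties of resolvents, measurable selection, Mazur's lemma and the classical Gr\"onwall inequality.

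Several ingredients are borrowed. The scheme is an explicit Euler method for the Yosida approximation, with a variable parameter, and is a relative of the catching-up algorithm \cite{Moreau,KMM}. Using monotonicity at the resolvent points is the classical way of comparing Yosida approximations \cite[Theorem 3.1]{Brezis}. Bothe \cite{Bothe} also evaluates the forcing at an auxiliary point of the current constraint set. Matching each selection of $F$ to the previous one, and summing the errors, is the standard OSL technique \cite{DF,DDK,JT}. Our iteration is an inexact form, in the spirit of \cite{Ostrowski}, of the Picard scheme in \cite[Remark 3]{JT}, and the limit is identified as in the convergence theorem of \cite[Section 1.4]{AC}. What we add is the averaging scheme and its use in a single iteration for \eqref{P}.

\paragraph{Organization of the paper:} Section 2 lists the textbook facts that are used. Section 3 states the hypotheses and draws their first consequences. Section 4 contains the scheme, the existence theorems and their proofs. Section 5 comments on the hypotheses, and Section 6 concludes.

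\section{Preliminaries}

Throughout, $\HH$ is a separable real Hilbert space with Borel $\sigma$-field $\mathcal B$, and $\mathcal T$ is the Lebesgue $\sigma$-field of $[0,T]$. We write $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the norms of $L^1$ and $L^\infty$, and $d(p,C)$ for the distance from $p$ to $C$. A \emph{selection} of a set-valued map $\Gamma$ is a measurable function $z$ with $z(t)\in\Gamma(t)$ a.e.

\paragraph{Maximal Monotone Operators:} Let $A$ be maximal monotone and $J_\lambda=(I+\lambda A)^{-1}$ for $\lambda>0$. The following facts can be found in \cite[Chapter II]{Brezis} and \cite[Chapters 20--23]{BC}.
\begin{enumerate}
\item[(M1)] $J_\lambda$ is single-valued and defined on $\HH$, and $(p-J_\lambda p)/\lambda\in A(J_\lambda p)$. The map $I-J_\lambda$ is nonexpansive, and $\|p-J_\lambda p\|\le\lambda\,d(0,Ap)$ for $p\in D(A)$.
\item[(M2)] $\overline{D(A)}$ is convex. If $J_0$ denotes the projection onto it, then $\lambda\mapsto J_\lambda p$ is continuous on $[0,\infty)$.
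\item[(M3)] $A$ has closed convex values, and its graph is sequentially norm$\times$weak closed.
\end{enumerate}

\paragraph{Measurability:} A Carath\'eodory function (measurable in one variable, and continuous in another that ranges over a separable metric space) is jointly measurable. If the graph of $\Gamma\colon[0,T]\rightrightarrows\HH$ belongs to $\mathcal T\otimes\mathcal B$ and $\Gamma(t)\ne\emptyset$ a.e., then $\Gamma$ has a selection. See \cite[III.14 and III.22]{CV}.

\paragraph{Gr\"onwall's Inequality:} If $\theta\ge0$ is bounded and measurable, $0\le\kappa\in L^1$, and $\theta(t)\le\alpha+\int_0^t\kappa\theta$ on $[0,T]$, then $\theta\le\alpha e^{\|\kappa\|_1}$.

\section{Standing Assumptions and First Consequences}

Let $A(t)$ be maximal monotone for each $t\in[0,T]$, with resolvents $J^t_\lambda$. Put
\[
C(t)=\overline{D(A(t))},\qquad \Delta=\{(t,s):0\le s\le t\le T\},\qquad H_F(t,p,w)=\sup_{v\in F(t,p)}\langle v,w\rangle .
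\]
We use the hypotheses and labels of \cite{JT}. The functions $c,l_F,L_F\in L^1(0,T)$ and $l_g,L_g\in L^1(\Delta)$ are nonnegative. (The condition $L_g\in L^2(\Delta)$ of \cite{JT} is not needed.)
\begin{enumerate}
\item[$(\HH_A)$] There is an absolutely continuous $a\colon[0,T]\to\mathbb R$ such that Vladimirov's condition holds:
\[
\langle u-u',p'-p\rangle\le|a(t)-a(s)|\,(1+\|u\|+\|u'\|)\quad\text{whenever }u\in A(t)p,\ u'\in A(s)p'.
\]
For a.e.\ $t$, one has $d(0,A(t)p)\le c(t)(1+\|p\|)$ for all $p\in D(A(t))$.
\item[$(\HH_F)$] The values of $F\colon[0,T]\times\HH\rightrightarrows\HH$ are nonempty, convex and weakly compact. The set $\Gph F(t,\cdot)$ depends measurably on $t$ and is norm$\times$weak closed for a.e.\ $t$.
\item[$(\HH_F^3)$] For a.e.\ $t$, one has $\|v\|\le l_F(t)(1+\|p\|)$ for all $p\in C(t)$ and $v\in F(t,p)$.
\item[$(\HH_F^4)$] For a.e.\ $t$ and all $p,p'\in C(t)$,
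\[
H_F(t,p,p-p')-H_F(t,p',p-p')\le L_F(t)\|p-p'\|^2 .
\]
\item[$(\HH_g)$] The integrand $(t,s)\mapsto g(t,s,y(s))$ is measurable for each continuous selection $y$ of $C$. For a.e.\ $(t,s)\in\Delta$ and all $p,p'\in C(s)$,
\[
\|g(t,s,p)-g(t,s,p')\|\le L_g(t,s)\|p-p'\|,\qquad \|g(t,s,p)\|\le l_g(t,s)(1+\|p\|).
\]
\item[$(\HH_h)$] The map $h\colon C([0,T];\HH)\to C(0)$ is Lipschitz with constant $L_h$.
\end{enumerate}
In \cite{JT} the measurability in $(\HH_g)$ is stated for constant $y$ and used for continuous $y$. We have written the form that gives the integral in \eqref{P} a meaning; see Remark \ref{rem:meas}. Set
\[
b(t)=l_F(t)+\int_0^t l_g(t,s)\,ds,\qquad L(t)=L_F(t)+\int_0^tL_g(t,s)\,ds,\qquad m=c+|\dot a|+b .
\]
These functions are integrable, and we take them finite everywhere.

\paragraph{Consequences of $(\HH_A)$:} Estimates of the following kind go back to \cite{Vladimirov,KMM}.

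\begin{lemma}\label{lem:A}
Assume $(\HH_A)$.
\begin{enumerate}[(i)]
\item For $p\in\HH$ and $\lambda\ge0$, the map $t\mapsto J^t_\lambda p$ is continuous.
\item If $p\in C(t)$, then $d(p,C(s))\le|a(t)-a(s)|$.
\item For a.e.\ $t$, if $p\in\HH$, $\lambda>0$ and $\lambda c(t)\le\eps\le1$, then $\|p-J^t_\lambda p\|\le2\,d(p,C(t))+\eps(1+\|p\|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y=J^t_\lambda p$ and $y'=J^s_\lambda p$. Vladimirov's condition, applied to $(p-y)/\lambda\in A(t)y$ and $(p-y')/\lambda\in A(s)y'$, gives
\[
\|y-y'\|^2\le|a(t)-a(s)|\,\big(\lambda+2\|p-y\|+\|y-y'\|\big).
\]
By (M2) this also holds for $\lambda=0$. Letting $s\to t$ gives (i), and the case $\lambda=0$, $p=y$ gives (ii). For (iii), let $p'\in D(A(t))$. By (M1),
\[
\|p-J^t_\lambda p\|\le\|p-p'\|+\eps(1+\|p'\|)\le2\|p-p'\|+\eps(1+\|p\|),
\]
and we take the infimum over $p'$.
\end{proof}

\paragraph{Consequences of $(\HH_F)$:} The OSL condition allows one selection to follow another.

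\begin{lemma}\label{lem:F}
Assume $(\HH_F)$ and $(\HH_F^4)$, and let $z$ be a selection of $C$ on a subinterval of $[0,T]$. Then $F(\cdot,z(\cdot))$ has a selection $v$ there. Given selections $\bar z$ of $C$ and $\bar v$ of $F(\cdot,\bar z(\cdot))$, one can choose $v$ so that
\begin{equation}\label{match}
\langle v-\bar v,z-\bar z\rangle\le L_F\|z-\bar z\|^2\quad\text{a.e.}
\end{equation}
\end{lemma}

\begin{proof}
The function $d((p,v),\Gph F(t,\cdot))$ is measurable in $t$ and continuous in $(p,v)$. Hence, after a null set of times is removed, the pairs $(t,v)$ with $v\in F(t,z(t))$ form a set in $\mathcal T\otimes\mathcal B$. So do those that also satisfy \eqref{match}. The sections are nonempty: by $(\HH_F^4)$, any maximizer of $\langle\cdot,\bar z(t)-z(t)\rangle$ on the weakly compact set $F(t,z(t))$ satisfies \eqref{match}. The selection theorem applies.
\end{proof}

\paragraph{Consequences of $(\HH_g)$:} By Lemma \ref{lem:A}(i), $g(t,s,J_0^sp)$ is measurable in $(t,s)$. It is continuous in $p$ for a.e.\ $(t,s)$, and equals $g(t,s,p)$ for $p\in C(s)$. Hence
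\[
Vz(t)=\int_0^tg(t,s,z(s))\,ds
\]
defines an integrable function for every essentially bounded selection $z$ of $C$. If $1+\|z\|\le r$ a.e.\ on $[0,\tau]$ and $v$ is a selection of $F(\cdot,z(\cdot))$, the growth conditions give
\begin{equation}\label{growth}
\|v\|+\|Vz\|\le r\,b\le r\,m\quad\text{a.e. on }[0,\tau].
\end{equation}

\section{The Main Result}

The hypotheses of Section 3 are in force unless stated otherwise. Solutions are understood as in \cite{JT}.

\begin{definition}[Solution]\label{def:sol}
A function $x\in W^{1,1}([0,T];\HH)$ solves \eqref{P} if $x(0)=h(x)$ and there is a selection $v$ of $F(\cdot,x(\cdot))$ such that $\dot x(t)\in-A(t)x(t)+v(t)+Vx(t)$ a.e.
\end{definition}

\subsection{Construction of $\eps$-Approximations}

Fix $\eps\in(0,1]$ and $\xi\in C(0)$. Choose $0=t_0<\dots<t_N=T$ so that $\int_{I_k}m=\eps$ on each cell $I_k=[t_k,t_{k+1})$, except that the integral over the last cell may be smaller. Thus $N\eps\le1+\|m\|_1$. Put $\lambda(t)=\eps/m(t)$ if $m(t)>0$, and $\lambda(t)=1$ otherwise.

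Start from $x(0)=\xi$. Once $x(t_k)$ is known, define for $t\in I_k$
\begin{equation}\label{scheme}
z(t)=J^t_{\lambda(t)}x(t_k),\qquad u(t)=\frac{m(t)}{\eps}\big(x(t_k)-z(t)\big).
\end{equation}
By Lemma \ref{lem:A} and (M2), $z$ is measurable and essentially bounded. Take a selection $v$ of $F(\cdot,z(\cdot))$ on $I_k$, and set
\[
x(t)=x(t_k)+\int_{t_k}^t(-u+v+Vz),\qquad t\in[t_k,t_{k+1}].
\]
The right-hand side involves only functions that are already defined. After $N$ steps we have, a.e.\ on $[0,T]$,
\begin{equation}\label{approx}
\dot x=-u+v+Vz,\qquad u(t)\in A(t)z(t),\qquad v(t)\in F(t,z(t)).
\end{equation}
The middle inclusion follows from (M1) where $m(t)>0$. Where $m(t)=0$ we have $c(t)=0$, so again $u(t)=0\in A(t)z(t)$.

We call $(x,z,u,v)$ an \emph{$\eps$-approximation}, with \emph{step} $\eps$ and \emph{size} $R=1+\max\{\|\xi\|,\|z\|_\infty\}$. If another approximation $(\bar x,\bar z,\bar u,\bar v)$ is given, Lemma \ref{lem:F} lets us choose $v$ on each cell so that \eqref{match} holds. We then say that the two approximations are \emph{matched}.

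\subsection{Uniform Bounds for the Approximations}

\begin{lemma}\label{lem:bounds}
Let $K_0=e^{9(1+\|m\|_1)}$. Every $\eps$-approximation satisfies
\begin{gather}
R\le K_0(1+\|\xi\|),\qquad \|x-z\|_\infty\le17R\eps,\qquad \|x\|_\infty\le18R,\label{b1}\\
\|u\|\le8Rm,\qquad\|\dot x\|\le9Rm\qquad\text{a.e.}\label{b2}
\end{gather}
\end{lemma}

\begin{proof}
Let $r_k=1+\max\{\|\xi\|,\|z\|_{L^\infty(0,t_k)}\}$, so that $r_0=1+\|\xi\|$ and $r_N=R$. We claim that, for $0\le k<N$ and $t\in I_k$,
\begin{equation}\label{node}
1+\|x(t_k)\|\le(1+\eps)r_k,\qquad d(x(t_k),C(t))\le3\eps r_k .
\end{equation}
For $k=0$ this follows from Lemma \ref{lem:A}(ii). For $k\ge1$ we have $\int_{I_{k-1}}m=\eps$, so $x(t_{k-1})$ cancels when $u$ is integrated:
\begin{equation}\label{average}
x(t_k)=\frac1\eps\int_{I_{k-1}}m(s)z(s)\,ds+\int_{I_{k-1}}(v+Vz).
\end{equation}
The second term has norm at most $\eps r_k$, by \eqref{growth}. The first is an average of points $z(s)\in C(s)$. These have norm at most $r_k-1$ and, by Lemma \ref{lem:A}(ii), lie within $2\eps$ of $C(t)$. Both properties pass to the average, because $\|\cdot\|$ and $d(\cdot,C(t))$ are convex. This proves \eqref{node}.

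Since $\lambda c\le\eps$, Lemma \ref{lem:A}(iii) and \eqref{node} give
\[
\|z(t)-x(t_k)\|\le8\eps r_k\quad\text{a.e. on }I_k .
\]
Hence $r_{k+1}\le(1+9\eps)r_k$, and $R\le e^{9N\eps}r_0\le K_0r_0$. The same inequality gives $\|u\|\le8Rm$, and then $\|\dot x\|\le9Rm$ by \eqref{growth}. So $\|x(t)-x(t_k)\|\le9R\eps$ on $I_k$, and the other two bounds follow.
\end{proof}

\subsection{Existence Theorems for the Nonlocal Problem}

\begin{theorem}[Time-dependent operators]\label{thm:main}
Assume $(\HH_A)$, $(\HH_F)$, $(\HH_F^3)$, $(\HH_F^4)$, $(\HH_g)$, $(\HH_h)$ and
\begin{equation}\label{small}
q:=L_h\exp\left[\int_0^T\Big(L_F(t)+\int_0^tL_g(t,s)\,ds\Big)dt\right]<1 .
\end{equation}
Then \eqref{P} has a solution $x$ such that
\begin{equation}\label{velocity}
\|\dot x(t)\|\le M(1+\|\mu\|_1)\big(c(t)+|\dot a(t)|+\mu(t)\big)\quad\text{a.e.},
\end{equation}
where $\mu=(2+M)b$ and
\[
M=9(1+\|x(0)\|)\exp\big[9(1+\|c\|_1+\|\dot a\|_1)+\|L_F\|_1+\|l_g\|_1\big].
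\]
\end{theorem}

This contains \cite[Theorem 4]{JT}. That theorem is stated with twice the exponent in \eqref{small}, although \eqref{small} itself appears at the end of its proof. As there, for a given family $A$ the constant $M$ depends only on $x(0)$, $L_F$ and $l_g$, and does so continuously.

The method also gives the autonomous companion \cite[Theorem 5]{JT}, which puts no growth condition on $A$. Here the inclusion $\dot x\in-Ax+v+Vx$ has to be understood in the weak sense of Br\'ezis, recalled in Section \ref{sec:aut}; see Remark \ref{rem:weak}.

\begin{theorem}[Autonomous operators]\label{thm:aut}
Let $A(t)=A$ be any maximal monotone operator. Assume $(\HH_F)$, $(\HH_F^3)$, $(\HH_F^4)$, $(\HH_g)$, $(\HH_h)$ and \eqref{small}. Then \eqref{P} has a weak solution.
\end{theorem}

\subsection{Proof of the Existence Theorem for Time-Dependent Operators}

The proof rests on one comparison estimate.

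\begin{lemma}\label{lem:compare}
There is a constant $K$, depending only on $\|L\|_1$ and $\|m\|_1$, such that any two matched approximations with steps at most $\eps\le1$ and sizes at most $R$ satisfy
\[
\|x-\bar x\|_\infty\le e^{\|L\|_1}\|x(0)-\bar x(0)\|+KR\sqrt\eps .
\]
\end{lemma}

\begin{proof}
Put $w=x-\bar x$, $\zeta=z-\bar z$, $\rho(t)=\max_{[0,t]}\|w\|$ and $\eta=34R\eps$. By Lemma \ref{lem:bounds}, we have $\rho\le36R$ and, a.e., $\|w-\zeta\|\le\eta$ and $\|\dot w\|\le18Rm$. Monotonicity of $A(t)$, followed by \eqref{match} and $(\HH_g)$, gives
\[
\langle\dot w,\zeta\rangle\le\langle v-\bar v+Vz-V\bar z,\zeta\rangle\le L(\rho+\eta)^2\quad\text{a.e.}
\]
Therefore
\[
\langle\dot w,w\rangle\le L(\rho+\eta)^2+18R\eta\,m\le L\rho^2+106R\eta\,(L+m)\quad\text{a.e.}
\]
The right-hand side is nonnegative, so integration yields
\[
\rho(t)^2\le\|w(0)\|^2+212R\eta\,\|L+m\|_1+2\int_0^tL\rho^2 .
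\]
Apply Gr\"onwall's inequality and take square roots.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
$\circ$ \textit{Step 1 - A Cauchy sequence:} Let $\eps_n=1/(n!)^2$ for $n\ge1$. We construct $\eps_n$-approximations $(x_n,z_n,u_n,v_n)$, of sizes $R_n$, as follows. The first is arbitrary. The $(n+1)$-st is matched to the $n$-th and starts at
\[
x_{n+1}(0)=h(x_n).
\]
By \eqref{b1}, $R_{n+1}\le K_0(1+\|h(0)\|+18L_hR_n)$. Hence $R_n\le B^n$ for some $B\ge1$. By Lemma \ref{lem:compare}, the numbers $d_n=\|x_{n+1}-x_n\|_\infty$ satisfy
\[
d_n\le q\,d_{n-1}+KB^{n+1}/n!\qquad(n\ge2).
\]
Summing gives $(1-q)(d_1+\dots+d_n)\le d_1+KBe^B$ for every $n$. So $x_n$ converges uniformly to a continuous function $x$, and $x(0)=h(x)$.

Since $\|x_n-z_n\|_\infty\le17B^n\eps_n\to0$, also $z_n\to x$ in $L^\infty$. Consequently $x$ is a selection of $C$, $Vz_n\to Vx$ in $L^1$, and $R_n\to1+\|x\|_\infty$.

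\medskip\noindent$\circ$ \textit{Step 2 - Passage to the limit:} By \eqref{growth} and \eqref{b2}, the pairs $\omega_n=(u_n,v_n)$ are bounded in norm by a fixed multiple of $m$. Thus $\omega_n/(1+m)$ has a weakly convergent subsequence in $L^2([0,T];\HH\times\HH)$. By Mazur's lemma, there are convex combinations $\tilde\omega_n\in\operatorname{co}\{\omega_j:j\ge n\}$ that converge a.e., and hence in $L^1$, to some $\omega=(u,v)$. Take the same combinations of the identities $x_j(t)=x_j(0)+\int_0^t(-u_j+v_j+Vz_j)$. In the limit,
\[
x(t)=x(0)+\int_0^t(-u+v+Vx).
\]

Fix $t$ outside a null set, and let $G=A(t)x(t)\times F(t,x(t))$. This set is closed and convex. The sequence $\omega_n(t)$ is bounded and $z_n(t)\to x(t)$. By \eqref{approx}, (M3) and $(\HH_F)$, all weak subsequential limits of $\omega_n(t)$ lie in $G$. So $G$ is nonempty, and for every $p\in\HH\times\HH$,
\[
\langle\omega(t),p\rangle\le\limsup_{n\to\infty}\langle\omega_n(t),p\rangle\le\sup_{\gamma\in G}\langle\gamma,p\rangle .
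\]
Hence $\omega(t)\in G$, and $x$ solves \eqref{P}. Moreover, \eqref{b1} and \eqref{b2} give in the limit
\begin{equation}\label{limit}
1+\|x\|_\infty\le K_0(1+\|x(0)\|),\qquad\|\dot x\|\le9(1+\|x\|_\infty)\,m\quad\text{a.e.}
\end{equation}

\medskip\noindent$\circ$ \textit{Step 3 - The constant $M$:} The bounds \eqref{limit} already give \eqref{velocity} with a constant that involves $l_F$. It remains to remove this dependence. Steps 1 and 2, applied with $F=\{0\}$, $g=0$ and $h\equiv x(0)$, give a solution $y$ of $\dot y\in-A(t)y$, $y(0)=x(0)$, with
\[
1+\|y\|_\infty\le Y:=e^{9(1+\|c\|_1+\|\dot a\|_1)}(1+\|x(0)\|).
\]
Put $w=x-y$, $\rho(t)=\max_{[0,t]}\|w\|$ and $\kappa(t)=L_F(t)+\int_0^tl_g(t,s)\,ds$. By $(\HH_F^4)$ and the growth conditions,
\[
\langle v,w\rangle\le(Yl_F+L_F\rho)\|w\|,\qquad\|Vx(t)\|\le(Y+\rho(t))\int_0^tl_g(t,s)\,ds .
\]
Monotonicity now gives $\frac{d}{dt}\|w\|\le Yb+\kappa\rho$ a.e., so $\rho(T)\le Y\|b\|_1e^{\|\kappa\|_1}$ by Gr\"onwall's inequality. Thus
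\[
9(1+\|x\|_\infty)\le9Ye^{\|\kappa\|_1}(1+\|b\|_1)=M(1+\|b\|_1).
\]
Since $b\le\mu$, \eqref{velocity} follows from \eqref{limit}.
\end{proof}

\subsection{Proof of the Existence Theorem for Autonomous Operators}\label{sec:aut}

This subsection, like \cite[Theorem 5]{JT}, relies on the classical theory of $\dot x\in-Ax+f$ with $f\in L^1$. A \emph{weak solution} is a uniform limit of strong (a.e.) solutions whose right-hand sides tend to $f$ in $L^1$. For each $\xi\in C=\overline{D(A)}$ there is exactly one weak solution $S(\xi,f)$ starting at $\xi$; it is continuous with values in $C$ \cite[Theorem 3.4]{Brezis}. The difference $w=S(\xi,f)-S(\bar\xi,\bar f)$ satisfies
\begin{equation}\label{weak}
\|w(t)\|\le\|w(0)\|+\int_0^t\|f-\bar f\|,\qquad
\|w(t)\|^2\le\|w(0)\|^2+2\int_0^t\langle f-\bar f,w\rangle .
\end{equation}
Both inequalities hold for strong solutions by monotonicity, and they pass to the limit.

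\begin{proof}[Proof of Theorem \ref{thm:aut}]
Take $m=b$, and replace the resolvent in \eqref{scheme} by the unforced motion. That is, if $f$ is known on $[0,t_k)$, define on $I_k$
\[
z=S(\xi,f\mathbf 1_{[0,t_k)}),\qquad f=v+Vz,
\]
with $v$ given by Lemma \ref{lem:F}. After the last cell, set $x=S(\xi,f)$. Define the size $R$ as before.

By \eqref{growth} and \eqref{weak}, $\|x(t)-z(t)\|\le\int_{t_k}^t\|f\|\le R\eps$ on $I_k$. Likewise, for a fixed $\xi_*\in C$, the function $r(t)=1+\sup_{[0,t]}\|z\|$ satisfies
\[
r(t)\le1+\|S(\xi_*,0)\|_\infty+\|\xi-\xi_*\|+\int_0^tb\,r .
\]
By Gr\"onwall's inequality, \eqref{b1} holds with another constant $K_0$, independent of $\eps$ and $\xi$. Lemma \ref{lem:compare} also holds: in its proof, replace $\dot w$ by $f-\bar f$ and use the second inequality in \eqref{weak}.

Step 1 therefore applies unchanged, and gives $x_n\to x$ with $x(0)=h(x)$. The argument of Step 2, applied to $v_n$ alone, gives convex combinations $\tilde v_n$ that converge in $L^1$ to a selection $v$ of $F(\cdot,x(\cdot))$. Let $y=S(x(0),v+Vx)$. The second inequality in \eqref{weak}, for $x_n-y$, yields
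\[
\|x(t)-y(t)\|^2\le2\int_0^t\langle v_n-v,x-y\rangle+o(1)\qquad(n\to\infty).
\]
Passing to the combinations $\tilde v_n$ shows that $x=y$.
\end{proof}

\section{Examples and Remarks}

\begin{example}[Volterra sweeping process]
Let $A(t)$ be the normal cone operator of a nonempty closed convex set $C(t)$, and suppose that the Hausdorff distance between $C(t)$ and $C(s)$ is at most $|a(t)-a(s)|$. Then $(\HH_A)$ holds with $c=0$ \cite{Vladimirov}, and Theorem \ref{thm:main} gives \cite[Corollary 4.1]{JT}. Here $z(t)$ is the projection of $x(t_k)$ onto $C(t)$. Formula \eqref{average} is then Moreau's catching-up step, with the projection averaged over the cell.
\end{example}

\begin{example}[Sharpness of \eqref{small}]
Let $\HH=\mathbb R$, $A=0$, $g=0$, $F(t,p)=\{L_F(t)p\}$ and $h(x)=1+e^{-\|L_F\|_1}x(T)$. Then $q=1$, and a solution would satisfy $x(0)=1+x(0)$.
\end{example}

\begin{remark}[Measurability of the kernel]\label{rem:meas}
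Suppose that $g(\cdot,\cdot,p)$ is measurable for each $p$. The measurability in $(\HH_g)$ follows if $C$ is constant, or if $g(t,s,\cdot)$ is continuous on $\HH$. It cannot be dispensed with in general. Take $\HH=\mathbb R$, let $A(s)$ be the normal cone operator of $\{s\}$, and let $E\subset[0,T]$ be nonmeasurable. Put $g(t,s,p)=1$ if $p=s\in E$, and $g(t,s,p)=0$ otherwise. Each $g(\cdot,\cdot,p)$ vanishes a.e., but the integral in \eqref{P} is undefined along the only admissible path $x(s)=s$. The same distinction for moving constraints is discussed in \cite[Section 2.4]{Bothe}.
\end{remark}

\begin{remark}[Weak solutions in Theorem \ref{thm:aut}]\label{rem:weak}
Let $A=d/d\sigma$ on $L^2(\mathbb R)$ with domain $H^1(\mathbb R)$, and let $F=\{0\}$, $g=0$ and $h\equiv\xi\notin H^1(\mathbb R)$. The unique weak solution $x(t)=\xi(\cdot-t)$ never lies in $D(A)$. So without a growth condition on $A$ there may be no solution in the sense of Definition \ref{def:sol}.
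\end{remark}

\section{Conclusions}

The existence theorem for \eqref{P} follows from two estimates on an explicit scheme. The averaging identity \eqref{average} keeps the trajectory within $O(\eps)$ of the point where the data are evaluated. Monotonicity and the OSL condition then control the distance between two matched approximations, up to an error $O(\sqrt\eps)$. When these errors are summable, one iteration solves both the inclusion and the nonlocal condition. Existence for the unperturbed problem with an integrable growth coefficient, which is the starting point of \cite{JT}, comes out as a special case.

\end{document}
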